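# Proving posterior contraction for sparse varying-coefficient tree ensembles with least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Bhogale and Deshpande (2025) state that the `sparseVCBART` posterior contracts at a near-minimax rate. We derive that rate by a short, self-contained argument with no tests, covering numbers or general contraction theorem. Once the noise variance is integrated out, posterior draws behave like least squares fits, and a bound on Gaussian projections controls them.

The original statement needs repair. No design satisfies its hypotheses, so it holds vacuously, and its natural non-vacuous reading is false. We prove the same rate, in the same loss, under a satisfiable eigenvalue condition. The prior is unchanged when the number of covariates is moderate. For the full subexponential range we truncate the global scale, and we show that some change to the prior is needed there.

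## 1 Introduction

A varying coefficient model (VCM; Hastie and Tibshirani, 1993) is a linear regression of $Y$ on $X_1,\dots,X_p$ whose coefficients are functions of $R$ effect modifiers $Z$. Bayesian additive regression trees (BART) give a flexible prior for such functions. Ročková and van der Pas (2020) obtained contraction rates for tree ensembles, and Ročková and Saha (2019) extended them to Galton–Watson priors.

Recently, Ghosh, Bhogale and Deshpande (2025; henceforth GBD) combined one ensemble per coefficient with a regularized horseshoe prior. Suppose that the nonzero coefficients form a set $S_0$ of size $d_0$, and that coefficient $j$ is $\alpha_j$-Hölder in $s_j$ modifiers. Their Theorem 1 asserts contraction at the rate $r_N$, where

$$r_N^2=\frac{d_0\log p}{N}+(\log N)\sum_{j\in S_0}N^{-2\alpha_j/(2\alpha_j+s_j)}.$$

Their argument, the only one we know of, verifies the conditions of Ghosal, Ghosh and van der Vaart (2000). It covers shells of a sieve by nets and builds a test at every net point. The multivariate extension of Ghosh and Deshpande (2026) follows the same plan. Jeong (2025) supplies general tests for unknown variance, but his contraction theorem needs more prior mass near the true variance than GBD's prior guarantees.

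As printed, however, GBD's design assumptions are contradictory (Proposition 2). This proves their theorem literally but says nothing about the posterior. If the assumptions are given their natural satisfiable reading, the theorem is false (Proposition 3). A meaningful proof must therefore adjust the statement.

Our main result (Theorem 1) keeps the rate, the loss, the function class and the variance prior. It drops the k-d regularity assumption and the upper eigenvalue bound. For large $p$ it truncates the global scale, as GBD also do inside their proof, but at a lower level. We do not claim contraction for the untruncated prior at every $p$, which Proposition 3 rules out.

The ingredients have precedents:

- Shen and Wasserman (2001) bound likelihood ratios directly in place of tests.
- Castillo, Schmidt-Hieber and van der Vaart (2015) and Gao, van der Vaart and Zhou (2020) analyze Gaussian linear models directly.
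- The union bound over projections is standard in model selection (Birgé and Massart, 2001).
- Our uses of Jensen's inequality and Fubini's theorem follow Ghosal et al. (2000).
- Splitting a shrinkage draw into a few large coordinates and a negligible remainder follows Song and Liang (2023).

## 2 Model

For a fixed design $x_i\in\mathbb R^p$, $z_i\in[0,1]^R$, we observe

$$y_i=\sum_{j=1}^p x_{ij}\beta_j(z_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,N.$$

An intercept, if present, is a column of ones. The true parameters are $\beta_0=(\beta_{0,j})_j$ and a fixed $\sigma_0>0$. We take $p\ge2$ and $d_0\ge1$.

**Notation.** We write $f,f_0\in\mathbb R^N$ for the mean vectors under $\beta,\beta_0$, and $|\cdot|$ for the Euclidean norm. Put $\|u\|_N^2=N^{-1}\sum_i u(z_i)^2$ and $\|\beta\|_N^2=\sum_j\|\beta_j\|_N^2$. Implied constants do not depend on $N,p,R$. "With high probability" means with probability tending to one.

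### 2.1 Prior Specification

The prior is the one GBD analyze. Each $\beta_j$ is a sum of $M$ regression trees. Splitting variables in ensemble $j$ are drawn from a $\mathrm{Dirichlet}(\eta_j/R,\dots,\eta_j/R)$ probability vector, where $\eta_j/(\eta_j+R)\sim\mathrm{Beta}(1,1/2)$. As in GBD's proof, a cutpoint is uniform over the midpoints between consecutive observed values in its node. A node with no such midpoint becomes a leaf.

Given the scales, the leaf values of ensemble $j$ are independent centered normals with variance

$$\{c^{-2}+(\tau\lambda_j)^{-2}\}^{-1}.$$

The $\lambda_j$ are independent standard half-Cauchy variables, and $c^2$ has a fixed inverse gamma law. The remaining choices are as follows.

- **(P1)** A node at depth $m\ge0$ splits with probability $\gamma^m$, for a fixed $\gamma\in(0,1/2)$.
- **(P2)** We draw $d\in\{0,\dots,p\}$ with $\pi(d)\propto1/d!$. Given $d$, the scale $\tau$ is half-Cauchy with scale $A_{g,d}\asymp d/\{p(\log p)^2(\log N)^2\}$.
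- **(P3)** Independently, $\sigma^2\sim\mathcal{IG}(\nu/2,b)$, with $b>0$ fixed and $0<\nu\lesssim Nr_N^2$.

## 3 Theoretical Results

### 3.1 Posterior contraction

We keep four of GBD's assumptions, with their labels.

- **(A1)** $M=O(1)$.
- **(A3)** $|x_{ij}|\le D$ for all $i,j$.
- **(A4)** $\beta_{0,j}=0$ for $j\notin S_0$. For $j\in S_0$ there are $\alpha_j\in(0,1]$ and a set $S_{0,j}$ of $s_j$ modifiers such that $\|\beta_{0,j}\|_\infty\le B$ and $|\beta_{0,j}(z)-\beta_{0,j}(z')|\le B\max_{r\in S_{0,j}}|z_r-z'_r|^{\alpha_j}$.
- **(A5)** $\log p\lesssim N^\xi$ for a fixed $0<\xi<\min_{j\in S_0}s_j/(2\alpha_j+s_j)$. Also $d_0\lesssim\log N$ and $R=o(\log N)$.

We also assume $r_N^2\log N\to0$, which is automatic when the ratios $s_j/\alpha_j$ are bounded. To identify the coefficients we use the following condition.

- **RE($k$)** There is a constant $c_{\min}>0$ such that, for all $|S|\le k$ and all functions $u_j$,
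$$c_{\min}\sum_{j\in S}\|u_j\|_N^2\le\frac1N\sum_{i=1}^N\Big(\sum_{j\in S}x_{ij}u_j(z_i)\Big)^2.$$

This says that any $k$ columns are well conditioned at each observed modifier value, so for $k\ge2$ modifier values must repeat. Section S2.2 gives such a design with $\log p\sim N^{0.85}$ and $k=N^{0.06}$.

Put $n=Nr_N^2$. By (A5), $N^\xi\le n/d_0$.

**Theorem 1.** *Assume (A1), (A3)–(A5), (P1)–(P3) and $r_N^2\log N\to0$. Let $N^\xi\le\ell\le n/d_0$, and suppose that either*

*(a) $p\lesssim n/\ell$, or*

*(b) the half-Cauchy laws in (P2) are truncated to $[0,e^{-\ell}/p]$.*

*Then there are constants $C,C_0$ such that, in $P_{\beta_0}$-probability,*

$$\Pi\big(N^{-1/2}|f-f_0|>Cr_N\mid Y\big)\to0.$$

*If $\mathrm{RE}(C_0n/\ell)$ holds, then for a constant $C'$ also*

$$\Pi\big(\|\beta-\beta_0\|_N>C'r_N\mid Y\big)\to0.$$

Case (a) with $\ell=N^\xi$ covers GBD's unmodified prior for $p\lesssim N^{1-\xi}r_N^2$. Case (b) covers every $p$ allowed by (A5). With $\ell=N^\xi$, its truncation uses no knowledge of $d_0$, $s_j$ or $\alpha_j$ beyond (A5). With $\ell=n/d_0$, it needs the eigenvalue bound only on $C_0d_0$ columns, the order that GBD assume.

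We prove Theorem 1 in Section S1. Lemma S1 reduces contraction to two facts: the prior charges a ball around $f_0$, and its draws lie near a short list of low-dimensional subspaces. Lemmas S2 and S3 supply these facts. Subspaces need not be bounded, so the leaf values and the variance are never discretized.

### 3.2 Comparison with the original statement

GBD make two further assumptions, in which all constants are positive and finite.

- **(A2)** Every axis-aligned rectangle $A\subset[0,1]^R$ contains a fraction of the $z_i$ between $c_{\rm kd}\operatorname{vol}(A)$ and $C_{\rm kd}\operatorname{vol}(A)$.
- **(A6)** For all $|S|\le Cd_0$ and all real arrays $u_{ij}$,
$$c_{\min}\sum_i\sum_{j\in S}u_{ij}^2\le\sum_i\Big(\sum_{j\in S}x_{ij}u_{ij}\Big)^2\le c_{\max}\sum_i\sum_{j\in S}u_{ij}^2 .$$

**Proposition 2.** *No design satisfies (A2). No design satisfies (A6) when $Cd_0\ge2$.*

*Proof.* A rectangle containing $z_1$ with volume below $1/(NC_{\rm kd})$ violates (A2). In (A6), the set $S=\{1\}$ forces $x_{i1}\ne0$. Then $S=\{1,2\}$, $u_{i1}=x_{i2}$ and $u_{i2}=-x_{i1}$ make the middle term zero and the left term positive. ∎

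The natural repair imposes (A2) only on rectangles that are not too small, and (A6) only for *functions*, meaning $u_{ij}=u_j(z_i)$. This does not save the theorem.

**Proposition 3.** *Use the untruncated prior (P1)–(P3), with $R=d_0=1$. In each setting below there are designs and true coefficients satisfying (A1) and (A3)–(A5) such that $\Pi(\|\beta-\beta_0\|_N\le Cr_N\mid Y)\to0$ in probability for every $C$.*

*(i) For any fixed integer $k\ge1$: $p=k+1$ and $\nu=1$. Assumption (A6) holds for functions when $|S|\le k$, and (A2) holds for intervals of length at least $2k/N$.*

*(ii) $\log p\sim N^{0.85}$ and $\nu=n\sim N^{0.9}\log N$. Assumption (A6) holds for functions when $|S|\le N^{0.06}$, and (A2) holds for intervals of length at least $3N^{-0.01}$.*

By (i), an eigenvalue bound on a prescribed multiple of $d_0$ columns is not enough for the original prior. In (ii) the bound holds on more columns than Theorem 1 ever requires, so the alternatives (a) and (b) cannot simply be deleted. We prove Proposition 3 in Section S2. It plays no part in the proof of Theorem 1.

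## 4 Discussion

The argument uses the trees only through the subspaces they span, and the horseshoe only through its scale and tail. It also locates a gap in the original proof. GBD's Lemma S1.4 bounds the prior probability of a non-sparse draw by $\exp\{-c\log N\log p\}$, and then replaces this with the much smaller $\exp\{-cNr_N^2\}$. Condition (a) or (b) supplies the missing bound.

We do not determine the behavior of the untruncated prior between case (a) and the counterexamples, for instance when $p\gg N$ and $\nu$ is bounded. Wakayama (2026) gives a precise account of how the horseshoe fits noise in orthogonal linear regression.

## References

- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- Gao, C., van der Vaart, A. and Zhou, H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48.
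- Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Ghosh, S., Bhogale, S. and Deshpande, S. K. (2025). Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204.
- Ghosh, S. and Deshpande, S. K. (2026). Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114.
- Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. B* 55.
- Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.
- Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*. arXiv:1810.00787.
- Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.
- Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* 29.
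- Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66.
- Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* 60.
- Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

# Supplementary Materials

## S1 Proofs

Throughout, $N$ is large.

### S1.1 A least squares lemma

**Lemma S1.** *Let $Y=f_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma_0^2I_N)$. Let the mean $f$ be a function of a parameter with prior $\Pi$, and independently let $\sigma^2\sim\mathcal{IG}(\nu/2,b)$. Suppose that $\log N\le n=o(N/\log N)$, that $\nu\lesssim n$, and that for a constant $A$:*

*(i) $\Pi(|f-f_0|^2\le An)\ge e^{-An}$.*

*(ii) For each $t\in[n,N]$ there is a parameter set $F_t$ with $\Pi(F_t^c)\le Ae^{-t}$, on which $f$ lies within $At/\sqrt N$ of one of at most $e^{At}$ fixed subspaces of dimension at most $At$.*

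*Then $\Pi\big(F_{Hn}\cap\{|f-f_0|^2\le Cn\}\mid Y\big)\to1$ in probability, for some constants $H,C$.*

*Proof.* Put

$$Q=2b+|Y-f|^2,\qquad Q_0=2b+|\varepsilon|^2,\qquad q=Q_0/Q .$$

Integrating out $\sigma^2$ shows that the posterior is $w\,d\Pi/W$, where

$$w=q^{(N+\nu)/2},\qquad W=\int w\,d\Pi .$$

With $h=f-f_0$ we have $Q-Q_0=|h|^2-2\langle\varepsilon,h\rangle$. With high probability, $\sigma_0^2N/2\le Q_0\le2\sigma_0^2N$. Below, $H$ is a large constant, and the constants $A_1,A_2$ do not depend on it.

**Posterior draws fit almost as well as the truth.** Let $\bar h$ be the prior mean of $h$ on the ball in (i). The variable $\langle\varepsilon,\bar h\rangle$ is centered with variance at most $\sigma_0^2An$. So with high probability the prior mean of $Q$ on that ball is at most $Q_0+2An$. Jensen's inequality gives

$$W\ge e^{-An}(1+2An/Q_0)^{-(N+\nu)/2}\ge e^{-A_1n}.$$

Wherever $Q>Q_0+Hn$, we have $w\le e^{-Hn/(8\sigma_0^2)}$. Hence, for large $H$,

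$$\Pi(Q>Q_0+Hn\mid Y)\to0.\tag{1}$$

**On $F_t$, a good fit is close to the truth.** Let $t$ be either $t_1=Hn$ or $t_2=Hn\log N$. Adjoin $f_0$ to each subspace in (ii). The orthogonal projection $P$ onto an enlarged subspace satisfies

$$\mathbb E\exp\{|P\varepsilon|^2/(4\sigma_0^2)\}=2^{\operatorname{rank}(P)/2}.$$

By Markov's inequality and a union bound, with high probability $|P\varepsilon|^2\lesssim t$ for all these subspaces at once. On $F_t$, choose $P$ with $|h-Ph|\le At/\sqrt N$. Then

$$Q-Q_0\ge|h|^2-2|P\varepsilon||h|-2|\varepsilon|At/\sqrt N\ge\tfrac12|h|^2-A_2t.\tag{2}$$

**Posterior draws lie in $F_{t_1}$.** Put $\kappa=(N+1)/2$. Maximizing over $Q_0$, and using the normalizing constant of the multivariate Cauchy density, we have

$$Q_0^\kappa e^{-Q_0/(2\sigma_0^2)}\le(2\kappa\sigma_0^2/e)^\kappa,\qquad\int_{\mathbb R^N}Q^{-\kappa}\,dy=\frac{\pi^\kappa}{\sqrt{2b}\,\Gamma(\kappa)} .$$

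The density of $Y$ is $(2\pi\sigma_0^2)^{-N/2}e^{b/\sigma_0^2}e^{-Q_0/(2\sigma_0^2)}$. So for every fixed $f$, Stirling's formula gives

$$\mathbb E\,q^\kappa\lesssim(\kappa/e)^\kappa/\Gamma(\kappa)\lesssim\sqrt N .$$

By Fubini's theorem and Markov's inequality, with high probability

$$\int_{F_t^c}(1+q^\kappa)\,d\Pi\le Ne^{-t}\qquad(t=t_1,t_2).$$

Now $w\le\max(1,q)^{\nu/2}(1+q^\kappa)$. Everywhere $q\le Q_0/(2b)\le N^2$. On $F_{t_2}$ we have $q\le2$, by (2) and $t_2=o(N)$. Splitting according to membership of $F_{t_2}$,

$$\int_{F_{t_1}^c}w\,d\Pi\le N2^{\nu/2}e^{-Hn}+N^{1+\nu}e^{-Hn\log N}.$$

For large $H$ this is $o(e^{-A_1n})$, so $\Pi(F_{t_1}\mid Y)\to1$. By (1) and (2), $|h|^2\le2(1+A_2)Hn$ with posterior probability tending to one. ∎

### S1.2 Bounds on the prior

We measure the number of covariates in use by

$$V=\sum_{j=1}^pv_j,\qquad v_j=\min(1,N\|\beta_j\|_\infty).$$

The ensembles are independent given $(\tau,c)$. Part (i) below is a form of the tail bound of Ročková and Saha (2019), proved here by counting. Part (iii) adapts the usual prior mass calculation for trees to dyadic boxes.

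**Lemma S2.** *Assume (A1), (A5), (P1) and (P2). Let $\log N\ll\ell\le N$ and $\tau_*=e^{-\ell}/p$.*

*(i) The total number $K$ of splits in any $T$ fixed trees satisfies $\mathbb E\,x^K\le e^{8Tx}$ for $x\ge1$.*

*(ii) Given $c$ and $\tau\le\tau_*$, we have $\mathbb EV\le e^{-\ell/2}$ and $\mathbb Ee^{\ell V/2}\le e$.*

*(iii) Cut each of $s$ modifiers into $2^m$ equal intervals, giving $K=2^{ms}\le N$ boxes. Let $g$ be constant on each box, with $\|g\|_\infty\lesssim1$. Given $c\in[1,2]$ and $\tau\in(0,1]$, the event $\max_i|\beta_j(z_i)-g(z_i)|\le N^{-2}$ has probability at least $\tau N^{-O(K)}$.*

*(iv) The event $E_*=\{\tau_*/2\le\tau\le\tau_*,\ 1\le c\le2\}$ has probability at least $e^{-O(\ell+\log p)}$, with or without truncation at $\tau_*$.*

*Proof.* (i) Stopping at nodes with no cutpoint only removes splits, so it suffices to treat independent Galton–Watson trees. These are finite, since the expected size $2^m\gamma^{m(m-1)/2}$ of generation $m$ tends to zero.

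List the internal nodes of a shape in order of depth. If the $i$th has depth $m$, then $i<2^{m+1}$, so it splits with probability at most $2^{-m}\le2/i$. There are at most $4^k$ shapes with $k$ splits. One tree therefore has $k$ splits with probability at most $8^k/k!$, and (i) follows.

(ii) By (i), an ensemble has $O(1)$ leaves on average. Each leaf value has standard deviation at most $\tau_*\lambda_j$. Thus $\mathbb E(v_j\mid\lambda_j)\le\min(1,a\lambda_j)$ for some $a\asymp N\tau_*$. Since $\Pi(\lambda_j>x)\le1/x$,

$$\mathbb EV\le p\int_0^1\min(1,a/x)\,dx=pa\{1+\log(1/a)\}\lesssim N^2e^{-\ell}.$$

This is eventually below $e^{-\ell/2}$. The second claim follows from independence and $e^{\ell v_j/2}\le1+e^{\ell/2}v_j$.

(iii) Take the dyadic tree of the boxes. Omit each split that has no design point on one side, and move the other cuts to the matching empirical midpoints. If no split remains, use any single admissible split, when one exists. The resulting tree has $O(K)$ nodes and depth at most $\log_2N$, and $g$ is constant on the design points of each leaf.

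With probability $\gtrsim\tau$ we have $\lambda_j\ge1/\tau$ and $\eta_j\ge R$. The leaf variance then lies in $[1/2,4]$. Require all $M$ trees to equal the tree above, with every leaf value within $1/(MN^2)$ of $g/M$. This prescribes $O(K)$ successive choices, each of conditional probability at least $N^{-O(1)}$:

- A split has probability at least $\gamma^{\log_2N}$, and a stop at least $1/2$.
- A splitting variable has probability at least $(\eta_j/R)/(\eta_j+MN)\ge1/(R+MN)$, by the Dirichlet predictive rule.
- A cutpoint has probability at least $1/N$.
- A leaf value has probability $\gtrsim N^{-2}$.

(iv) We have $\pi(1)\ge1/e$. Given $d=1$, the density of $\tau$ on $[0,\tau_*]$ is at least $(pN)^{-O(1)}$, and truncation only increases it. ∎

**Lemma S3.** *Assume (A1), (A3), (A5), (P1) and (P2). Let $N^\xi\le\ell\le n\le N$ be any numbers for which (a) or (b) of Theorem 1 holds. Put $S=\{j:v_j=1\}$. For suitable constants $B_1,B_2$, condition (ii) of Lemma S1 holds with*

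$$F_t=\{V\le k,\text{ and the ensembles in }S\text{ have at most }K\text{ splits in all}\},$$

*where $k=B_1t/\ell$ and $K=B_2t/\log N$.*

*Proof.* In case (a), take $B_1\ge2$ so large that $k\ge p$. Then $V\le k$ always. In case (b), take $B_1=2$, so that $\Pi(V>k)\le e^{1-t}$ by Lemma S2(ii).

If $V\le k$ then $|S|\le k$, and there are at most $(p+1)^k$ sets of that size. Apply Lemma S2(i) to each, with $x=N^\xi$. The probability that any of them carries more than $K$ splits is at most

$$(p+1)^k\,e^{8MkN^\xi}N^{-\xi K}=e^{O(t)-\xi B_2t}.$$

This is at most $e^{-t}$ for large $B_2$.

On $F_t$, the contribution of $S$ to $f$ lies in the span of the vectors $(x_{ij}\mathbf 1\{z_i\in L\})_i$, where $j\in S$ and $L$ is a leaf of ensemble $j$. This span has dimension at most $Mk+K\lesssim t$. It is determined by $S$ and at most $K$ successive choices of a leaf, a modifier and a cutpoint. So there are at most $(p+1)^kN^{O(K)}=e^{O(t)}$ such spans. Finally,

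$$\sum_{j\notin S}\|\beta_j\|_\infty\le V/N\le k/N,\tag{3}$$

so the other ensembles move $f$ by at most $Dk/\sqrt N\lesssim t/\sqrt N$. ∎

### S1.3 Proof of Theorem 1

**Prior mass.** For $j\in S_0$, choose the integer $m_j$ with $2^{m_j}\le N^{1/(2\alpha_j+s_j)}<2^{m_j+1}$. Cut each modifier in $S_{0,j}$ into $2^{m_j}$ equal intervals. This gives $K_j\le N^{s_j/(2\alpha_j+s_j)}$ boxes. On each box, let $g_j$ equal the value of $\beta_{0,j}$ at the center. By (A4),

$$\|g_j-\beta_{0,j}\|_\infty\le2BN^{-\alpha_j/(2\alpha_j+s_j)}.$$

Require $E_*$, the event of Lemma S2(iii) for each $g_j$, and $\sum_{j\notin S_0}v_j<1$. By Lemma S2 and $\log p\lesssim\ell$, the prior probability of all this is at least

$$\exp\Big\{-O\Big(d_0\ell+\sum_{j\in S_0}K_j\log N\Big)\Big\}\ge e^{-O(n)}.$$

On this event $\sum_{j\notin S_0}\|\beta_j\|_\infty<1/N$. By (A3), the Cauchy–Schwarz inequality and $d_0\lesssim\log N$,

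$$\max_i|f_i-f_{0,i}|\lesssim\sum_{j\in S_0}N^{-\alpha_j/(2\alpha_j+s_j)}\lesssim r_N .$$

This is condition (i) of Lemma S1, and Lemma S3 gives condition (ii). The first claim of the theorem follows, together with $\Pi(F_{Hn}\mid Y)\to1$.

**Coefficient error.** On $F_{Hn}$, the set $S'=S\cup S_0$ has at most $C_0n/\ell$ elements, where $C_0=B_1H+1$. Outside $S'$ the true coefficients vanish, and (3) gives $\sum_{j\notin S'}\|\beta_j\|_\infty\lesssim r_N^2$. Applying $\mathrm{RE}(C_0n/\ell)$ to $u_j=\beta_j-\beta_{0,j}$ for $j\in S'$ yields

$$\|\beta-\beta_0\|_N\lesssim N^{-1/2}|f-f_0|+r_N^2 .$$

The second claim now follows from the first. ∎

## S2 Counterexamples

### S2.1 Proof of Proposition 3(i)

Let $N=km$, and use each modifier value $1/m,2/m,\dots,1$ exactly $k$ times. At each value $z$, let columns $2,\dots,k+1$ form the identity matrix, and let every entry of column 1 be $1/(1+z)$. Any $k$ columns then form a matrix with bounded entries and determinant at least $1/2$ in absolute value. This gives the stated forms of (A2) and (A6).

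Take $\beta_{0,1}(z)=1+z$ and all other coefficients zero. Then $\alpha_1=1$ and $r_N\asymp N^{-1/3}\sqrt{\log N}$, and (A5) holds with $\xi=1/4$.

The same mean $f_0\equiv1$ is produced by the constants $\beta_1=0$ and $\beta_2=\dots=\beta_p=1$. Use $n=\ell=N^{1/4}$ in the lemmas. Lemma S2(iii)–(iv), applied to these constants, gives condition (i) of Lemma S1. Lemma S3 in case (a) gives condition (ii).

So with posterior probability tending to one, either $\|\beta_1\|_\infty<1/N$, or $\beta_1$ has $J\lesssim N^{1/4}$ constant pieces. In the first case the error is of order one. In the second, if the pieces contain $m_1,\dots,m_J$ grid values, then

$$\|\beta_1-\beta_{0,1}\|_N^2\ge\sum_{a=1}^J\frac{m_a^3-m_a}{12m^3}\ge\frac{J^{-2}-m^{-2}}{12}\gtrsim N^{-1/2}\gg r_N^2 .\qquad∎$$

### S2.2 Proof of Proposition 3(ii)

Here the variance prior rewards draws that fit the noise, and the many null covariates make such draws cheap. The second moment calculation is modeled on that for sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014).

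**The design.** Take $\alpha_1=1/18$, $\xi=0.85$, $p=\lceil e^{N^\xi}\rceil$, $\sigma_0=1$ and $\nu=n\sim N^{0.9}\log N$. Take $S_0=\{1\}$ and $\beta_0=0$. One may instead use the nonzero truth $\beta_{0,1}\equiv1/N$, which changes the law of $Y$ by $o(1)$ in total variation.

Spread the $z_i$ evenly over $\lfloor N^{0.01}\rfloor$ equally spaced values, and let the $x_{ij}$ be independent random signs. By Hoeffding's inequality, with high probability all normalized inner products of distinct columns, at every modifier value, are $O(N^{-0.07})$. Gershgorin's theorem then gives (A6) for functions when $|S|\le N^{0.06}$.

Both $Y$ and the prior are independent of $X$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\varphi=\varphi_1$. Call an index $i$ *extreme* if $\varphi(y_i)<N^{-0.2}$. We use $Q,Q_0,w,W$ from Lemma S1, and fix $Y$ in the following event, which has high probability:

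- $Q_0=N+O(N^{0.6})$ and $\max_iy_i^2\le3\log N$;
- the mean of $y_i^2$ at each modifier value is at most $2$;
- at most $N^{0.81}$ indices are extreme.

Expectations below are over $X$.

**Weight near the truth.** Fix $\beta$ with $\|\beta\|_N\le Cr_N$. Then $U=\langle Y,f\rangle$ is a weighted sum of independent signs, with squared weights totaling at most $2C^2n$. Since $Q\ge Q_0-2U$, we have $w\le1+e^{4U}$ when $U\le Q_0/4$. The opposite event has probability at most $\exp\{-Q_0^2/(64C^2n)\}$, and $w\le N^{2N}$ always. Thus $\mathbb Ew\le2+e^{16C^2n}$, and with high probability

$$\int_{\|\beta\|_N\le Cr_N}w\,d\Pi\le e^{(16C^2+1)n}.\tag{4}$$

**Fits to the noise.** Fix $\sigma\in(0,1)$, and put $k=\lceil N^{0.8}\rceil$ and $a=\sqrt{(1-\sigma^2)/k}$. Form $k$ disjoint blocks of $P=\lfloor p/k\rfloor$ columns. For each choice $J$ of one column per block, let $f_J$ be $a$ times the sum of those columns, and put

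$$L_J=\prod_i\frac{\varphi_\sigma(y_i-f_{J,i})}{\varphi(y_i)},\qquad\psi(y)=\mathbb E\varphi_\sigma(y-f_{J,1}).$$

Replacing the signs by normals one at a time, Taylor's theorem gives $\|\psi-\varphi\|_\infty\lesssim ka^3\lesssim N^{-0.4}$. So $\psi(y_i)/\varphi(y_i)=1+O(N^{-0.2})$ at non-extreme indices. At extreme indices, Jensen's inequality gives $\log\psi(y_i)\ge-O(\log N)$. Hence $\mathbb EL_J\ge e^{-N^{0.82}}$.

Suppose that $J$ and $J'$ share $r$ columns. Let $G_i$ be the conditional mean of $\varphi_\sigma(y_i-f_{J,i})$ given the $r$ shared signs in row $i$. Then

$$\frac{\mathbb EL_JL_{J'}}{(\mathbb EL_J)^2}=\prod_i\frac{\mathbb EG_i^2}{\psi(y_i)^2}\le\prod_i\frac{\max G_i}{\psi(y_i)}\le e^{rN^{0.82}}.$$

The last step uses $G_i\le2^r\psi(y_i)$ at extreme indices, and the Lipschitz bound $G_i\le\psi(y_i)+O(ra)$ elsewhere. For independent uniform $J,J'$, the overlap $r$ is $\mathrm{Binomial}(k,1/P)$. The right side therefore averages to at most $\exp(ke^{N^{0.82}}/P)\to1$. By Chebyshev's inequality, with high probability

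$$P^{-k}\sum_JL_J\ge e^{-o(n)}.\tag{5}$$

**Total weight.** Put $\omega=(N+\nu)/2$. We always have $Q^\omega e^{-Q/(2\sigma^2)}\le(2\omega\sigma^2/e)^\omega$. Since $Q_0/(2\omega)=1+O(n/N)$, we also have $Q_0^\omega e^{-Q_0/2}=(2\omega/e)^\omega e^{-O(n^2/N)}$. Dividing shows that

$$w(f_J)\ge\sigma^{-\nu}e^{-o(n)}L_J .$$

Let $B_J$ be the event that $\max_i|\beta_j(z_i)-a|\le N^{-2}$ for $j\in J$, and $\sum_{j\notin J}v_j<1$. These events are disjoint. Lemma S2 with $\ell=N^{0.05}$ gives

$$\Pi(B_J)\ge p^{-k}e^{-O(N^{0.85})}\ge P^{-k}e^{-o(n)}.$$

On $B_J$ we have $|f-f_J|\le2/\sqrt N$. The function $\sqrt Q$ is 1-Lipschitz in $f$ and at least $\sqrt{2b}$, so $w\ge e^{-O(\sqrt N)}w(f_J)$ there. Summing over $J$ and using (5),

$$W\ge\sigma^{-n}e^{-o(n)}.$$

Choose $\sigma$ with $\log(1/\sigma)>16C^2+2$. By (4), $\Pi(\|\beta\|_N\le Cr_N\mid Y)\to0$ in probability over $(X,Y)$.

This holds for every fixed $C$, and hence for some sequence $C_N\to\infty$. By Fubini's theorem and Markov's inequality, we can choose deterministic designs for which both this convergence and the eigenvalue bounds hold. ∎

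The lower bound on $W$ uses only $d=1$ and $\tau\ll A_{g,1}$. It therefore also applies when $\tau$ is truncated at a constant multiple of $A_{g,d}$, as in GBD's supplement.
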